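\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def \bel {\mathrm{bel}}
\def \one {\mathbf{1}}
\def \PP {\mathbb{P}}
\def \EE {\mathbb{E}}

\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\textsc{Remark} \stepcounter{remark} \arabic{remark}:}
{\end{quote}}
\newcounter{example}
\newenvironment{example}
{\begin{quote}\textsc{Example} \stepcounter{example} \arabic{example}:}
{\end{quote}}
\newenvironment{proof}{\medskip\noindent \bf Proof: \rm}{\hspace*{\fill}
$\blacksquare$ \par\medskip}

\begin{document}

\title{Weak evidence and separable belief functions on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A belief function on a finite lattice with positive mass on the top element
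factors into simple support functions, but some factors may have negative
masses. We ask how accurate a factorization into true simple support functions
can be, for a Dempster combination of arbitrarily many sources, each leaving mass
at least $1-\varepsilon$ on the top element. On the subsets of an $n$-element
set, $n\geq 3$, we show that the worst-case error, measured by the total variation
distance between masses, has order $\min(1,\varepsilon n/\log n)$, with or without
normalization. For a lattice $L$ of breadth $b\geq 2$, the error is at most a
constant times $\varepsilon\min(b,\log|L|/\log b)$. This holds on every such
lattice for the unnormalized rule, and on pseudocomplemented ones, which include
the distributive ones, for the normalized rule. An explicit family of sources
shows that this bound, truncated at 1, has the right order on every product of
three or more chains of equal size.
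\end{abstract}

\section{Introduction}
In the theory of evidence of Dempster \cite{dem67} and Shafer \cite{sha76}, the
elementary piece of information is the simple support function, which supports
one proposition to some degree and says nothing else. Combinations of such
functions are called \emph{separable}. Not every belief function is separable.
Smets \cite{sme95} showed that a formal decomposition nevertheless exists when
the whole frame has positive mass. Grabisch \cite[Theorem 1]{gra09}, continuing
the work of Barth\'elemy \cite{bar00}, established this decomposition on any
finite lattice. Its coefficients may exceed 1, and the corresponding factors are
then not belief functions.

We study how far this theorem can be improved towards a decomposition with true
factors, in a case that looks favorable. Call a source \emph{$\varepsilon$-weak}
if it leaves mass at least $1-\varepsilon$ on the top element. Any source becomes
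weak after enough discounting. To first order in $\varepsilon$, a weak source is
a combination of simple support functions, so one expects a pool of weak sources
to be almost separable. However, we put no limit on the number of sources, and
second-order errors can accumulate.

Let $\Delta(L,\varepsilon)$ be the worst-case total variation distance from the
mass of such a pool to the set of separable masses, for the unnormalized rule
used in \cite{gra09}. Let $\Delta^*(L,\varepsilon)$ be its analogue for the
normalized rule. For a lattice $L$ of breadth $b\geq 2$, put
\begin{equation}\label{eq:kappa}
\kappa(L):=\min\Big(b,\frac{\log|L|}{\log b}\Big).
\end{equation}
We prove the following, with absolute constants $c,C>0$.
\begin{itemize}
\item If $L$ is a product of $n\geq 3$ chains with $r\geq 2$ elements each, then
  $\Delta$ and $\Delta^*$ are at least $c\min(1,\varepsilon\kappa(L))$
  (Theorem \ref{th:low}). These lattices are distributive and autodual, and the
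  sources we construct produce no conflict.
\item On any lattice of breadth at least 2, $\Delta\leq C\varepsilon\kappa(L)$.
  If the lattice is pseudocomplemented, then also
  $\Delta^*\leq C\varepsilon\kappa(L)$, however large the conflict is
  (Theorem \ref{th:up}).
\end{itemize}
Thus, on a classical frame with $n$ elements, all pools of $\varepsilon$-weak
sources are asymptotically separable if and only if $\varepsilon=o((\log n)/n)$.
The same holds for the lattice $3^n$ of bi-belief functions. The logarithm has a
simple explanation. A separable model cannot prevent one source from being heard
twice. This defect shows when the source can be recognized from the final focal
set, and $n$ bits allow one to recognize about $n/\log n$ sources.

The closest work we know is that of Baslingker and Dan \cite[Theorem 8]{bada23},
who approximate powers of completely monotone functions by infinitely divisible
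ones. In the present language, they treat $k$ identical sources and the uniform
distance between commonality functions. They obtain the order $1/k$ on every
lattice that is not a chain. That distance does not detect the dependence on $L$
found here (see the remark after Definition \ref{def:delta}). In probability
theory, our question is an analogue of compound Poisson approximation for rare
events. Le Cam's inequality \cite{lec60} gives the total variation bound
$k\varepsilon^2$ for $k$ sources and the unnormalized rule, which is not uniform
in $k$. Zaitsev \cite{zai89} (see \cite[Theorem 1]{goza18}) obtained a uniform
bound $c(d)\varepsilon$ for sums of vectors in $\mathbb{R}^d$, in the uniform
distance between distribution functions. We know of no earlier result giving the
order of $\Delta$ or $\Delta^*$, even for Boolean lattices.

Section \ref{sec:back} fixes the notation, Section \ref{sec:low} contains the
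lower bound, and Section \ref{sec:up} the upper bound. All lattices are finite,
logarithms are natural, and $0<\varepsilon\leq 1/2$. The letters $c,C$ denote
positive absolute constants which may change from line to line.

\section{Background}
\label{sec:back}
\subsection{Lattices}
The greatest and least elements of a lattice $L$ are $\top$ and $\bot$, and an
empty meet equals $\top$. \emph{Atoms} are the elements covering $\bot$. The
\emph{breadth} of $L$ is the least $b$ such that the meet of any family equals
the meet of at most $b$ of its members. It is also the largest size of an
\emph{irredundant} family, one whose meet changes when any member is removed. The
subfamilies of an irredundant family have distinct meets, so $|L|\geq 2^b$. Hence,
for $b\geq 2$,
\begin{equation}\label{eq:kb}
\kappa(L)\geq b\log 2/\log b\geq 1.
\end{equation}
We write $r^n$ for the product of $n$ chains with $r$ elements. Its breadth is
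$n$, so that $\kappa(r^n)=n\min(1,\log r/\log n)$.

The lattice is \emph{pseudocomplemented} if for each $x$ there is a greatest
element $x^*$ with $x\wedge x^*=\bot$. Distributive lattices have this property.
For an atom $v$ of a pseudocomplemented lattice,
\begin{equation}\label{eq:pc}
y\leq v^*\iff y\not\geq v.
\end{equation}
It follows that the elements $v^*$, with $v$ an atom, form an irredundant family.
So there are at most $b$ atoms.

\subsection{Masses and Dempster's rule}
A \emph{mass} is a probability distribution $m$ on $L$. We write $m(E)$ for the
mass of a set $E\subseteq L$. The associated belief and commonality functions are
$\bel(x)=\sum_{y\leq x}m(y)$ and $q(x)=\sum_{y\geq x}m(y)$. We allow a positive
\emph{conflict} $m(\bot)$. If $m(\bot)<1$, the \emph{normalization} $\widetilde m$
is $m$ conditioned on $L\setminus\{\bot\}$. Masses are compared by the total
variation distance
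\[
d(m,m'):=\max_{E\subseteq L}|m(E)-m'(E)|=\sum_{x\in L}(m(x)-m'(x))_+ .
\]

The unnormalized Dempster rule is written as a product:
\[
(m_1m_2)(x):=\sum_{y_1\wedge y_2=x}m_1(y_1)m_2(y_2).
\]
It gives the law of the meet of two independent random elements. The same formula
makes $\mathbb{R}^L$ a commutative algebra. We denote by $\delta_y$ the unit mass
at $y$, so the identity is $\one:=\delta_\top$. For any $u$, we have
$y_1\wedge y_2\geq u$ if and only if $y_1\geq u$ and $y_2\geq u$. Therefore
restriction to $[u,\top]$ is multiplicative, and so is the commonality at $u$
\cite[Proposition 4]{gra09}.

\subsection{Separable masses}
A mass $s$ is \emph{separable} if
\begin{equation}\label{eq:sep}
s=\prod_{y\neq\top}\big(w_y\one+(1-w_y)\delta_y\big),\qquad 0\leq w_y\leq 1.
\end{equation}
By \cite[Theorem 1]{gra09}, every mass with $m(\top)>0$ has this form if arbitrary
positive $w_y$ are admitted.

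The mass (\ref{eq:sep}) is the law of $\bigwedge Y$, where the random set $Y$
contains each $y\neq\top$ independently with probability $1-w_y$. Conditioning on
$\bigwedge Y\geq u$ just excludes the elements $y\not\geq u$. Hence a separable
mass conditioned on $[u,\top]$ is separable on that lattice.

Since $\delta_y^2=\delta_y$, for any numbers $\lambda(y)\geq 0$ the element
$\exp\big(\sum_{y\neq\top}\lambda(y)(\delta_y-\one)\big)$ is separable, with
$w_y=e^{-\lambda(y)}$. It is the law of $\bigwedge\{y\mid N_y>0\}$, where the
$N_y$ are independent Poisson variables with means $\lambda(y)$.

\section{Weak evidence far from separability}
\label{sec:low}
\begin{definition}\label{def:delta}
A mass is \emph{$\varepsilon$-weak} if its value at $\top$ is at least
$1-\varepsilon$. We put
\[
\Delta(L,\varepsilon):=\sup_m\inf_s d(m,s),\qquad
\Delta^*(L,\varepsilon):=\sup_m\inf_s d(\widetilde m,\widetilde s).
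\]
Here $m$ ranges over all finite products of $\varepsilon$-weak masses on $L$, and
$s$ over separable masses, with $s(\bot)<1$ in the second case.
\end{definition}

\begin{remark}
Let $m=\prod_i m_i$ with $\varepsilon$-weak factors, and let
$R=\sum_i\sum_{y\not\geq x}m_i(y)$. The commonality of $m$ at $x$ lies between
$e^{-(1+\varepsilon)R}$ and $e^{-R}$. That of the separable mass
$\exp\sum_i(m_i-\one)$ is $e^{-R}$. So commonalities can be approximated within
$\varepsilon$ on every lattice.
\end{remark}

\begin{lemma}\label{lem:int}
For any $u\in L$, $\Delta(L,\varepsilon)\geq\Delta([u,\top],\varepsilon)$. If
$u\neq\bot$, then also $\Delta^*(L,\varepsilon)\geq\Delta([u,\top],\varepsilon)$.
\end{lemma}
\begin{proof}
Let $m$ be a product of $\varepsilon$-weak masses on $[u,\top]$, viewed on $L$, and
let $s$ be separable on $L$. If $s([u,\top])=0$, then $d(m,s)=1$. Otherwise, let
$s'$ be $s$ conditioned on $[u,\top]$. It is separable, and $s'\geq s$ on the
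support of $m$. Hence $d(m,s')\leq d(m,s)$. If $u\neq\bot$, then
$\widetilde m=m$, and the same argument applies to $\widetilde s$.
\end{proof}

\begin{lemma}\label{lem:square}
$\Delta(2^2,\varepsilon)\geq c\varepsilon$.
\end{lemma}
\begin{proof}
Let $y_1,y_2$ be the atoms, $M=\lceil 1/\varepsilon\rceil$ and
$\rho=1/M\geq\varepsilon/2$. Combine $M$ sources, each with mass $\rho/2$ on $y_1$,
$\rho/2$ on $y_2$ and the rest on $\top$. Then
\[
q(y_1)q(y_2)-q(\top)=(1-\rho/2)^{2M}-(1-\rho)^M
\geq M\frac{\rho^2}{4}(1-\rho)^{M-1}\geq\frac{\rho}{4e}.
\]
For a separable mass, the left side is $w_{y_1}w_{y_2}w_\bot(w_\bot-1)\leq 0$. So
the distance is at least $\rho/(12e)$.
\end{proof}

\subsection{The construction}
We now arrange for the errors of many independent blocks to add up linearly. The
difficulty is that the approximating mass may use any element of the lattice, and
need not respect the blocks.

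\begin{proposition}\label{prop:blocks}
Let $B\geq 1$ be an integer, and $L_0$ a lattice with an antichain of size
$3200B^3$. Then
\[
\Delta(L_0^{2B},\varepsilon)\geq\frac{1}{720}\min(1,B\varepsilon).
\]
\end{proposition}
\begin{proof}
Put
\[
K:=\min(\lceil 1/\varepsilon\rceil,3200B^3),\qquad
M:=\lceil 1/(K\varepsilon)\rceil,\qquad \rho:=1/(KM).
\]
Then $K\geq 2$ and $\varepsilon/2\leq\rho\leq\varepsilon$. Fix an antichain
$z_1,\ldots,z_K$ in $L_0$. None of its members is $\top$. Coordinates $2j-1$ and
$2j$ of $L_0^{2B}$ form \emph{block} $j$.

For each $j\leq B$ and $g\leq K$, take $M$ copies of the following source. With
probability $1-\rho$ it gives $\top$. Otherwise it chooses one of the two
coordinates of block $j$ uniformly, and gives the element equal to $z_g$ in that
coordinate and to $\top$ in all others. Let $m$ be the product of all these
sources. Under $m$ the blocks are independent.

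Let $s$ be separable, with associated random set $Y$, and put $\eta:=d(m,s)$. It
suffices to show that $\eta\geq\min(1,B\rho)/360$.

\medskip\noindent
\emph{Case 1: $K=\lceil 1/\varepsilon\rceil$.} Here $M=1$. Let $F$ be the set of
all $x$ such that, for some $j$ and $g$,
\[
z_g\leq x_{2j-1}<\top\quad\text{and}\quad z_g\leq x_{2j}<\top .
\]
As the $z_g$ form an antichain, these conditions would force the single source
$(j,g)$ to choose both coordinates. Hence $m(F)=0$ and $s(F)\leq\eta$.

Let $H$ be the set of pairs $(x,x')$ such that, for some $j$ and $g$, block $j$ of
$x$ is $(z_g,\top)$ and block $j$ of $x'$ is $(\top,z_g)$. For two independent
draws from $m$, a given block meets this condition with probability
$K\big(\frac{\rho}{2}(1-\rho)^{K-1}\big)^2\geq\rho/30$. Thus
\[
(m\otimes m)(H)\geq 1-e^{-B\rho/30}\geq\min(1,B\rho)/60 .
\]

Take an independent copy $Y'$ of $Y$. Form $Y''$ by copying the membership of each
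element from $Y$ or from $Y'$, according to independent fair coins. Then $Y''$ has
the law of $Y$, and $Y''\subseteq Y\cup Y'$. Suppose that
$(\bigwedge Y,\bigwedge Y')\in H$, with indices $j,g$. There are $y\in Y$ with
$y_{2j-1}\neq\top$ and $y'\in Y'$ with $y'_{2j}\neq\top$. They are distinct,
because $y_{2j}=\top$. With conditional probability at least $1/4$ both belong to
$Y''$, and then $\bigwedge Y''\in F$. Consequently
\[
4\eta\geq 4s(F)\geq(s\otimes s)(H)\geq(m\otimes m)(H)-2\eta .
\]
This gives $\eta\geq(m\otimes m)(H)/6$, as required.

\medskip\noindent
\emph{Case 2: $K=3200B^3$.} We may assume that $\eta\leq B\rho$, so
$\eta\leq B/K$. We first show that $s$ is close to a mass with independent
coordinates.

For every coordinate $i$, we have $m(x_i=\top)=P:=(1-\rho/2)^{KM}\geq 1/2$. For
$i\neq l$, we have $1/4\leq m(x_i=x_l=\top)\leq P^2$. Therefore
\[
\prod_{y:\,y_i\neq\top,\ y_l\neq\top}w_y
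=\frac{s(x_i=\top)\,s(x_l=\top)}{s(x_i=x_l=\top)}
\geq\frac{P^2-2\eta}{P^2+\eta}\geq 1-12\eta .
\]
So, with probability at least $1-24B^2\eta$, no member of $Y$ has two coordinates
different from $\top$. Let $s_0$ be the law of $\bigwedge Y$ given this event. Its
coordinates are independent, and
\begin{equation}\label{eq:s0}
s\geq(1-24B^2\eta)s_0,\qquad d(m,s_0)\leq 25B^2\eta .
\end{equation}

Let $E_j$ be the event that $x_{2j-1}=x_{2j}=z_g$ for some $g$. Put
$a=(1-\rho/2)^M$ and $a'=(1-\rho)^M$. A coordinate equals $z_g$ exactly when $z_g$
is drawn there and no other member of the antichain is. Hence
\[
p:=m(x_i=z_g)=a^{K-1}(1-a),\qquad m(E_j)=K(a')^{K-1}(1-2a+a'),
\]
and $p\leq 1/K$. We have $a^{2(K-1)}\geq 1/4$ and
$a^2-a'\geq M\frac{\rho^2}{4}(1-\rho)^{M-1}\geq M\rho^2/8$. It follows that
\begin{equation}\label{eq:gap}
m(E_j)\leq Ka^{2(K-1)}\big((1-a)^2-(a^2-a')\big)\leq Kp^2-\rho/32 .
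\end{equation}

Put $d_{i,g}:=(p-s_0(x_i=z_g))_+$. By (\ref{eq:s0}),
$\sum_g d_{i,g}\leq 25B^2\eta\leq 25B^3\rho$. By independence,
\[
s_0(E_j)\geq\sum_g(p-d_{2j-1,g})(p-d_{2j,g})
\geq Kp^2-\frac{50B^3\rho}{K}=Kp^2-\frac{\rho}{64}=:\sigma .
\]
By (\ref{eq:gap}), $m(E_j)+\rho/64\leq\sigma\leq 1/K$.

Let $E=\bigcup_jE_j$ and $\omega=1-(1-\sigma)^B\leq B/K$. The events $E_j$ are
independent under both $m$ and $s_0$. So $s_0(E)\geq\omega$, and
\[
\omega-m(E)\geq B\frac{\rho}{64}(1-\sigma)^{B-1}\geq\frac{B\rho}{128}.
\]
By (\ref{eq:s0}), $s(E)\geq\omega-24B^3\eta/K\geq\omega-\eta$. Thus
$\eta\geq s(E)-m(E)\geq B\rho/128-\eta$, that is, $\eta\geq B\rho/256$.
\end{proof}

\begin{example}
The argument of Case 1 can be seen on the subsets of $\{1,2,3,4\}$, with $B=1$ and
$K=2$. Two sources each leave mass $1/2$ on $1234$. The first gives $1/4$ to each
of $134$ and $123$, and the second gives $1/4$ to each of $234$ and $124$. Their
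combination is:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
focal sets & $1234$ & $123,124,134,234$ & $12,14,23,34$\\ \hline
mass of each & $1/4$ & $1/8$ & $1/16$\\ \hline
\end{tabular}
\end{center}
The exact decomposition has $w_{13}=w_{24}=9/8$. Here $F=\{13,24\}$, and $H$
consists of $(134,123)$ and $(234,124)$. Since $(m\otimes m)(H)=1/32$, every
separable mass is at distance at least $1/192$.
\end{example}

\subsection{Products of chains}
\begin{theorem}\label{th:low}
For all $r\geq 2$ and $n\geq 2$,
\[
\Delta(r^n,\varepsilon)\geq c\min(1,\varepsilon\kappa(r^n)).
\]
For $n\geq 3$, the same bound holds for $\Delta^*(r^n,\varepsilon)$.
\end{theorem}
\begin{proof}
Put $\ell:=\max\big(8,\lceil 2\log(3200n^3)/\log r\rceil\big)$ and
$B:=\lfloor n/(2\ell)\rfloor$. We have $\ell\leq C\max(1,\log n/\log r)$, so
$\kappa(r^n)\leq Cn/\ell$.

The lattice $L_0=r^\ell$ has at most $\ell r$ rank levels. One of them is an
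antichain of size at least $r^{\ell-1}/\ell\geq r^{\ell/2}\geq 3200n^3$, where we
used $\ell\geq 8$. If $B\geq 1$, then $B\geq n/(4\ell)\geq c\kappa(r^n)$, and $r^n$
has an interval $[u,\top]$ isomorphic to $L_0^{2B}$. Lemma \ref{lem:int} and
Proposition \ref{prop:blocks} give the result. If $B=0$, then $\kappa(r^n)\leq C$.
In that case we use an interval $[u,\top]$ isomorphic to $2^2$, and Lemma
\ref{lem:square}.

For $n\geq 3$, the lattice $r^n$ has an interval $[u,\top]$ isomorphic to $r^{n-1}$
with $u\neq\bot$. Since $\kappa(r^{n-1})\geq\frac23\kappa(r^n)$, the second
assertion follows from Lemma \ref{lem:int}.
\end{proof}

In the last step all focal elements lie above $u\neq\bot$. So for $n\geq 3$ the
lower bounds are attained by sources whose combination has no conflict.

\section{Approximation by separable masses}
\label{sec:up}
We now show that the construction is optimal up to a constant factor. The natural
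approximation of $\prod_im_i$ is $\exp\sum_i(m_i-\one)$, but it can fail after
normalization. For instance, on the frame $\{1,2\}$, take $k$ simple support
functions with mass $\varepsilon$ on $\{1\}$, and $2k$ with mass $\varepsilon'$ on
$\{2\}$, where $(1-\varepsilon')^2=1-\varepsilon$. As $k\to\infty$, the normalized
combination splits equally between the singletons. The normalized exponential
concentrates on $\{2\}$, because $2\varepsilon'>\varepsilon$. We will correct this
drift with further simple support functions, built from pseudocomplements.

We need one lemma. Its proof adapts the random sampling argument of Clarkson and
Shor \cite{clsh89}.

\begin{lemma}\label{lem:thin}
Let $X_1,\ldots,X_k$ be independent random elements of a lattice of breadth $b$,
with $\PP(X_i=\top)\geq 1/2$. Put $S=\bigwedge_iX_i$ and
$V(x)=\sum_i\PP(X_i\not\geq x)$. Then $\EE\, e^{V(S)/2}\leq 3^b$.
\end{lemma}
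\begin{proof}
Replace each $X_i$ by $\top$ with probability $1/2$, independently. Call the new
variables $X'_i$ and their meet $S'$. Fix $x$, and put
$v_i=\PP(X_i\not\geq x)\leq 1/2$. Then
\[
\frac{\PP(S'\geq x)}{\PP(S\geq x)}=\prod_i\frac{1-v_i/2}{1-v_i}\geq e^{V(x)/2}.
\]
The law of $X'_i$ given $X'_i\geq x$ is obtained from that of $X_i$ given
$X_i\geq x$ by keeping the value with probability $(1-v_i)/(2-v_i)\geq 1/3$, and
replacing it by $\top$ otherwise. A meet is preserved as soon as a suitable set of
at most $b$ terms is kept. Hence
$\PP(S'=x\mid S'\geq x)\geq 3^{-b}\,\PP(S=x\mid S\geq x)$. Multiplying, we get
$\PP(S'=x)\geq 3^{-b}e^{V(x)/2}\,\PP(S=x)$, and it remains to sum over $x$.
\end{proof}

\begin{theorem}\label{th:up}
Let $L$ be a lattice of breadth $b\geq 2$.
\begin{itemize}
\item[(i)] $\Delta(L,\varepsilon)\leq C\varepsilon\kappa(L)$.
\item[(ii)] If $L$ is pseudocomplemented, then
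  $\Delta^*(L,\varepsilon)\leq C\varepsilon\kappa(L)$.
\end{itemize}
\end{theorem}
\begin{proof}
Adjoining a new least element to $L$ gives a pseudocomplemented lattice of breadth
$b$ and size $|L|+1$. So (i) follows from (ii) and Lemma \ref{lem:int}. We prove
(ii). By (\ref{eq:kb}), we may assume $\varepsilon\leq 1/8$. The letters $u,v$
denote atoms, of which there are at most $b$.

\medskip\noindent
\emph{Step 1: a path to a separable mass.} Let $m_1,\ldots,m_k$ be
$\varepsilon$-weak. Put
\[
D_i:=m_i-\one,\qquad p_i(u):=\sum_{y\not\geq u}m_i(y)\leq\varepsilon,\qquad
\lambda(y):=\sum_im_i(y)\quad(y\neq\top).
\]
For $0\leq t\leq 1$, write $\theta=1-t$, and define
\[
g_t(u):=\sum_i\frac{\theta p_i(u)^2}{1-\theta p_i(u)},\qquad
z_t(\tau):=\bigwedge_{v:\,g_t(v)>\tau}v^*,\qquad
A_t:=\int_0^\infty(\delta_{z_t(\tau)}-\one)\,d\tau .
\]
The integrand vanishes for large $\tau$, and $A_t$ is continuous in $t$. By
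(\ref{eq:pc}),
\begin{equation}\label{eq:z}
x\leq z_t(\tau)\iff g_t(v)\leq\tau\text{ for all atoms }v\leq x .
\end{equation}
In particular, the commonality of $A_t$ at $u$ is $-g_t(u)$. Consider the masses
\begin{equation}\label{eq:G}
G_t:=\Big(\prod_i(\one+\theta D_i)\Big)\,\exp\Big(t\sum_iD_i\Big)\,
\exp\Big(\int_0^tA_{t'}\,dt'\Big).
\end{equation}
Then $G_0=\prod_im_i$, and $G_1$ is separable. The commonality of $G_t$ at $u$ is
positive, and its logarithmic derivative is
\[
\sum_i\frac{p_i(u)}{1-\theta p_i(u)}-\sum_ip_i(u)-g_t(u)=0 .
\]
So it is a constant, which we call $q(u)$. With $Z_t:=1-G_t(\bot)$, we have
$q(u)\leq Z_t$.

Write $\langle G,f\rangle=\sum_xG(x)f(x)$. We claim that, whenever $|f|\leq 1$ and
$f(\bot)=0$,
\begin{equation}\label{eq:claim}
\Big|\frac{d}{dt}\langle G_t,f\rangle\Big|\leq C\varepsilon\kappa(L)\,t^{-3/4}Z_t,
\qquad 0<t<1 .
\end{equation}
This applies in particular to $Z_t$ itself. The derivative of
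$\langle G_t,f\rangle/Z_t$ is then at most $C\varepsilon\kappa(L)t^{-3/4}$ in
absolute value. Integrating gives
$d(\widetilde G_0,\widetilde G_1)\leq C\varepsilon\kappa(L)$. So it remains to
prove (\ref{eq:claim}).

\medskip\noindent
\emph{Step 2: the derivative.} Fix $0<t<1$, write $Z=Z_t$, and put
$\pi:=\theta\varepsilon$. Take independent random variables $X_i$ with law
$\one+\theta D_i$, $N_y$ Poisson with mean $t\lambda(y)$, and $W$ with law the last
factor of (\ref{eq:G}). Put
\[
S:=\bigwedge_iX_i,\qquad U:=S\wedge W\wedge\bigwedge\{y\mid N_y>0\},\qquad
\beta_i(x):=\PP(X_i\neq\top\mid S=x).
\]
Then $U$ has law $G_t$. Let $\PP_u$ and $\EE_u$ denote conditioning on $U\geq u$.
Under $\PP_u$, the variables $X_i,N_y,W$ remain independent, and the $N_y$ with
$y\geq u$ keep their laws. The numbers $\beta_i(x)$ are unchanged for $x\geq u$, and
$\pi_i^u:=\PP_u(X_i\neq\top)\leq\pi$.

Under $\PP_u$, the law of $X_i$ is $\one+\alpha_iD_i^u$, where
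\[
D_i^u:=\sum_{u\leq y<\top}m_i(y)(\delta_y-\one),\qquad
\alpha_i:=\frac{\theta}{1-\theta p_i(u)},\qquad
\alpha_i':=\frac{d\alpha_i}{dt}=-\frac{1}{(1-\theta p_i(u))^2}.
\]
Let $Q=\prod_i(\one+\alpha_iD_i^u)$, the law of $S$ under $\PP_u$, and let $Q_i$ be
this product without its $i$th factor. The law of $U$ under $\PP_u$ is
\[
Q\,\exp\Big(t\sum_iD_i^u\Big)\exp\Big(\int_0^tA^u_{t'}\,dt'\Big),\qquad
A^u_t:=\int_{g_t(u)}^\infty(\delta_{z_t(\tau)}-\one)\,d\tau .
\]
Its derivative is obtained by replacing $Q$ with
$\sum_iD_i^u(Q+\alpha'_iQ_i)+A^u_tQ$. Now $Q_i$ is the law of $S$ under $\PP_u$
given $X_i=\top$. By Bayes' formula, $(Q+\alpha_i'Q_i)(x)=\gamma_i^u(x)Q(x)$, where
\[
\gamma_i^u(x):=1-\frac{1-\beta_i(x)}{(1-\theta p_i(u))^2(1-\pi_i^u)} .
\]
Points with $Q(x)=0$ have $Q_i(x)=0$ and can be ignored. Since
$(1-\pi)^{-3}\leq 1+4\pi$ for $\pi\leq 1/8$,
\begin{equation}\label{eq:gamma}
-4\pi\leq\gamma_i^u(x)\leq\beta_i(x).
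\end{equation}

Assign to every $x\neq\bot$ one atom below it. Let $f_u(x)=f(x)$ if that atom is
$u$, and $f_u(x)=0$ otherwise. Then $f=\sum_uf_u$, $\sum_u|f_u|\leq 1$, and
$\langle G_t,f\rangle=\sum_uq(u)\EE_uf_u(U)$. As $q(u)$ is constant in $t$,
\begin{align}
\frac{d}{dt}\langle G_t,f\rangle
&=\sum_uq(u)\,\EE_u\sum_i\gamma_i^u(S)\sum_{u\leq y<\top}m_i(y)
\big(f_u(U\wedge y)-f_u(U)\big)\label{eq:d1}\\
&\quad+\sum_uq(u)\,\EE_u\int_{g_t(u)}^\infty
\big(f_u(U\wedge z_t(\tau))-f_u(U)\big)\,d\tau .\label{eq:d2}
\end{align}
Put $\Lambda:=8b^{1/8}$ and $I(x):=\{i\mid\beta_i(x)>\Lambda\pi\}$. These are the
sources recognized from $x$. Let $T_1$ and $T_2$ be the parts of (\ref{eq:d1}) with
$i\in I(S)$ and $i\notin I(S)$, and let $T_3$ be (\ref{eq:d2}).

We will use the following fact twice. If $\xi\geq 0$, $a\geq 1$, and
$\PP(\xi>h,\,U\neq\bot)\leq aZe^{-h}$ for all $h\geq 0$, then integrating
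$\min(Z,aZe^{-h})$ gives
\begin{equation}\label{eq:tail}
\EE[\xi;\,U\neq\bot]\leq(1+\log a)Z .
\end{equation}

\medskip\noindent
\emph{Step 3: recognized sources.} Put $J(x):=\sum_{i\in I(x)}\beta_i(x)$. For
$i\in I(x)$, (\ref{eq:gamma}) gives $|\gamma_i^u(x)|\leq\beta_i(x)$. Using
$q(u)\EE_u[\,\cdot\,]=\EE[\,\cdot\,;U\geq u]$ and $\sum_u|f_u|\leq 1$, we obtain
\[
|T_1|\leq 2\varepsilon\,\EE[J(S);\,U\neq\bot].
\]
We bound $J$ in two ways.

First, let $S^{(i)}$ be the meet of the $X_l$ with $l\neq i$. By independence,
\[
\PP(X_i\neq\top,\ S^{(i)}=x)\leq\pi\,\PP(S^{(i)}=x)\leq\frac{\pi}{1-\pi}\PP(S=x).
\]
So $\beta_i(x)\leq\PP(S^{(i)}\neq S\mid S=x)+2\pi$. For $i\in I(x)$ the last term
is at most $\beta_i(x)/2$. At most $b$ indices satisfy $S^{(i)}\neq S$, and hence
$J(x)\leq 2b$.

The second bound is an entropy argument, similar to the proof of Chang's
inequality in \cite{imr14}. Let $u\leq x$. Under $\PP_u$, the indicators of the
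events $X_i\neq\top$ have a product law. Their law given $S=x$ has density at most
$1/Q(x)$ with respect to it, hence relative entropy at most $-\log Q(x)$. Relative
entropy with respect to a product law is at least the sum of the relative
entropies of the marginals. These are nonnegative, and for $i\in I(x)$ the $i$th
one is
\[
\beta_i\log\frac{\beta_i}{\pi_i^u}+(1-\beta_i)\log\frac{1-\beta_i}{1-\pi_i^u}
\geq\beta_i(\log\Lambda-1),
\]
where $\beta_i=\beta_i(x)$. Thus $(\log\Lambda-1)J(x)\leq-\log Q(x)$. The variable
$\xi=(\log\Lambda-1)J(S)$ therefore satisfies $\PP_u(\xi>h)\leq|L|e^{-h}$. Summing
over atoms, we may apply (\ref{eq:tail}) with $a=b|L|$. Since
$\log\Lambda-1\geq\frac18\log b$, this gives
$\EE[J(S);\,U\neq\bot]\leq CZ\log|L|/\log b$.

Together, the two bounds yield $|T_1|\leq C\varepsilon\kappa(L)Z$.

\medskip\noindent
\emph{Step 4: the other sources.} Put
\[
R_u(x):=\sum_{y\geq u,\ y\not\geq x}\lambda(y),\qquad
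\varphi_u(x,y):=\frac{1}{\lambda(y)}\sum_{i\notin I(x)}\gamma_i^u(x)m_i(y),
\]
with $\varphi_u(x,y)=0$ if $\lambda(y)=0$. By (\ref{eq:gamma}),
$|\varphi_u|\leq\Lambda\pi$. The terms of (\ref{eq:d1}) with $y\geq S$ vanish. For
the others we use the identity $\EE[N\psi(N)]=\EE N\cdot\EE\psi(N+1)$ for a Poisson
variable $N$, as in Chen's method \cite{che75}. It gives
\[
t\lambda(y)\,\EE_u[f_u(U\wedge y)-f_u(U)\mid S]
=\EE_u[(N_y-t\lambda(y))f_u(U)\mid S].
\]
Therefore
\[
T_2=\frac1t\sum_uq(u)\,\EE_u[f_u(U)\xi_u],\qquad
\xi_u:=\sum_{y\geq u,\ y\not\geq S}\varphi_u(S,y)(N_y-t\lambda(y)).
\]
The second and fourth cumulants of a Poisson variable equal its mean, so
\[
\EE_u[\xi_u^4\mid S]\leq(\Lambda\theta\varepsilon)^4
\big(3t^2R_u(S)^2+tR_u(S)\big).
\]
Since $\alpha_i\geq\theta$, we have $\theta R_u(x)\leq\sum_i\PP_u(X_i\not\geq x)$.
Lemma \ref{lem:thin}, applied under $\PP_u$, gives
$\EE_ue^{\theta R_u(S)/2}\leq 3^b$. So the first two moments of $\theta R_u(S)$ are
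at most $Cb^2$, and $\EE_u\xi_u^4\leq C(\Lambda\varepsilon)^4b^2t$. By H\"older's
inequality,
\begin{align*}
|T_2|&\leq\frac1t\Big(\sum_uq(u)\EE_u|f_u(U)|^{4/3}\Big)^{3/4}
\Big(\sum_uq(u)\EE_u\xi_u^4\Big)^{1/4}\\
&\leq\frac{C}{t}\,Z^{3/4}\big(bZ(\Lambda\varepsilon)^4b^2t\big)^{1/4}
\leq C\varepsilon b^{7/8}t^{-3/4}Z .
\end{align*}

\medskip\noindent
\emph{Step 5: the correction.} For $x\neq\bot$, let $\mathrm{osc}(x)$ be the largest
value of $g_t(u)-g_t(v)$ over atoms $u,v\leq x$. By (\ref{eq:z}), the integrand in
(\ref{eq:d2}) vanishes for $\tau\geq\max_{v\leq U}g_t(v)$. Using
$\sum_u|f_u|\leq 1$ again,
\[
|T_3|\leq 2\,\EE[\mathrm{osc}(U);\,U\neq\bot].
\]
The function $p\mapsto\theta p^2/(1-\theta p)$ has derivative between 0 and
$3\varepsilon$ on $[0,\varepsilon]$. Hence
\[
|g_t(u)-g_t(v)|\leq 3\varepsilon\sum_i|p_i(u)-p_i(v)|
\leq 3\varepsilon\big(R_u(v)+R_v(u)\big).
\]
So if $\mathrm{osc}(U)>6\varepsilon h$, there are atoms $u,v\leq U$ with
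$R_u(v)>h$. For a given pair, considering the variables $X_i$ and $N_y$ gives
\[
\PP(U\geq u,\ U\geq v)=q(u)\,\PP_u(U\geq v)
\leq Ze^{-\theta R_u(v)}e^{-tR_u(v)}=Ze^{-R_u(v)} .
\]
We apply (\ref{eq:tail}) to $\mathrm{osc}(U)/(6\varepsilon)$ with $a=b^2$, and get
$|T_3|\leq 12\varepsilon(1+2\log b)Z$.

By (\ref{eq:kb}), both $b^{7/8}$ and $1+2\log b$ are at most $C\kappa(L)$. The
bounds on $T_1$, $T_2$ and $T_3$ prove (\ref{eq:claim}).
\end{proof}

The two theorems combine as follows. We write $\asymp$ for equality up to absolute
constant factors.

\begin{corollary}
\begin{itemize}
\item[(i)] For $n\geq 3$ and $r\geq 2$,
\[
\Delta(r^n,\varepsilon)\asymp\Delta^*(r^n,\varepsilon)\asymp
\min\Big(1,\ \varepsilon n,\ \frac{\varepsilon n\log r}{\log n}\Big).
\]
For the subsets of an $n$-element frame, the order is
$\min(1,\varepsilon n/\log n)$.
\item[(ii)] Let $b\geq 2$ and $N\geq 2^b$. The largest value of
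$\Delta(L,\varepsilon)$ over lattices of breadth $b$ with at most $N$ elements has
order $\min(1,\varepsilon b,\varepsilon\log N/\log b)$. This order is attained by
an autodual distributive lattice.
\end{itemize}
\end{corollary}
\begin{proof}
Since $d\leq 1$, (i) and the upper bound in (ii) follow directly from Theorems
\ref{th:low} and \ref{th:up}. For the lower bound in (ii), take $L=r^b$ with
$r=\lfloor N^{1/b}\rfloor\geq 2$. Then $\frac12\log N\leq\log|L|\leq\log N$, and
Theorem \ref{th:low} applies.
\end{proof}

\begin{remark}
We do not know whether Theorem \ref{th:up} (ii) holds without pseudocomplements.
Our lower bounds concern the distance between masses. The optimal order for the
uniform distance between the values of the belief functions is not determined
here.
\end{remark}

\end{document}
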